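# Sharp Dimension Bounds for Hyperstar Inequalities and a Complete Description of the Hyperstar Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract**—Hooker and Easton bounded the dimension of the face created by a hyperstar in a conflict hypergraph, assuming that each edge has at least two blades and each blade lies in a minimal edge. Under these assumptions, this paper determines all hub coefficients that are valid on the basis of their data, the exact dimension of each resulting face in the hyperstar variables, and the best dimension that such coefficients can guarantee. A necessary and sufficient facet condition follows for blade-maximal hyperstars in full-dimensional programs whose other columns each have one sign. For hubs with at least two vertices, every nontrivial facet of the strongest relaxation implied by the data is found. These facets form four explicit families, and the relaxation can be separated in cubic time.

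**Keywords**—Conflict hypergraphs, Hyperstars, Facets, Convex hull, Integer programming

## 1. INTRODUCTION

A general binary integer program optimizes a linear function over $P=\{x\in\{0,1\}^n: Ax\le b\}$, where the entries of $A$ and $b$ may have either sign. Its polytope is $P^{BIP}=\mathrm{conv}(P)$.

The points of a polytope that satisfy a valid inequality with equality are called tight, and they form a face. A full-dimensional polytope has, up to scaling, a unique minimal linear description, with one inequality for each facet. Nemhauser and Wolsey (1988) cover the polyhedral facts used here.

Conflict hypergraphs are a source of such inequalities (Easton et al. (2003)). Hooker and Easton (2007) extended the $(1,k)$-configurations of Padberg (1980) to hyperstars with $m$ vertices, $l$ hub vertices and edges of size $k$. Let $g_i$ be the number of additional blades that can be active when hub vertex $i$ alone is inactive. Their main result, Theorem 3.4 of that paper, treats induced hyperstars with $k>l+1$ in which every blade lies in a minimal edge. It gives a face of dimension at least

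$$m-l-1+\left|\{i: g_i\ge\lceil (m-l)/2\rceil\}\right|. \tag{1}$$

They obtain a facet for maximal hyperstars of multiple knapsack and set covering polytopes when every $g_i$ meets this threshold, and they ask for further facet conditions.

This paper keeps their hypotheses, except that the hyperstar need not be induced, and strengthens their theorem in three ways.

1. The last term of (1) is replaced by the largest number of hub vertices whose $g_i$ sum pairwise to at least $m-k+1$. This is never smaller and can be larger by $l$. No choice of hub coefficients based on the same data can guarantee more (Theorem 3.3).
2. The dimension of the face in the hyperstar variables is computed exactly (Theorem 3.2). This gives a necessary and sufficient facet condition when no blade can be added, $P^{BIP}$ is full-dimensional, and each column outside the hyperstar has one sign (Theorem 3.4).
3. For $l\ge2$, all inequalities in the hyperstar variables that follow from the data are determined, with no restriction on their coefficients (Theorem 4.3). Some of the facets have two different positive blade coefficients, and some are never tight when the whole hub is active.

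Two lines of earlier work are close to these results. The first is lifting. Sequential lifting (Wolsey (1976)) produces strong hub coefficients by solving a sequence of dependent integer programs, which uses more information than the $g_i$. Zemel (1978) identified simultaneous liftings with the vertices of an auxiliary polyhedron, and Section 3 takes this point of view. Prasad et al. (2024) use a triangle of tight pairs to certify half-integral liftings of covers, and the same device appears below.

The second line concerns convex hulls. The edges of a hyperstar express a single cardinality rule, whose hull is known from Yan and Hooker (1999) and Balas et al. (2004). This is the case $g_1=\dots=g_l=m-k+1$ of Theorem 4.3. Weismantel (1997) and Bhowmik and Jayaswal (2025) describe knapsack polytopes with equal light items and restricted heavy items, but the set studied here is generally not defined by one knapsack constraint. Köppe et al. (2006), Chen et al. (2021) and Kis and Horváth (2022) describe related cardinality sets using variables for the alternatives or for products. Disjunctive programming (Balas (1998)) gives an extended formulation of the present relaxation, and hence separation by linear programming. The contribution here is the exact list of nontrivial facets in the original variables, together with a direct separation algorithm.

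Section 2 defines the conflict hypergraph and the relaxation. Section 3 proves the dimension theorems, Section 4 finds the facets of the relaxation, and Section 5 treats separation. Section 6 lists some open questions.

## 2. CONFLICT HYPERGRAPHS

Each variable $x_i$ has two vertices, $i$ and $\bar i$. The first is *active* when $x_i=1$ and the second when $x_i=0$. A set of $k$ vertices on distinct variables is an edge of the conflict hypergraph $H_k$ if no point of $P$ makes them all active. The edge is *minimal* if any $k-1$ of its vertices are active together at some point of $P$.

A *hyperstar* $S_{m,l,k}$ consists of a hub $L$ of $l$ vertices and a disjoint set $B$ of $m-l$ blades, such that every $k$-subset of $L\cup B$ containing $L$ is an edge of $H_k$. Call it *proper* if $m\ge k>l+1\ge2$ and each blade lies in one of these edges that is minimal. Fix a proper hyperstar and put $t=k-l-1\ge1$. At most $t$ blades are active when the whole hub is active.

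Let $y_j\in\{0,1\}$ indicate that blade $j$ is active, and let $z_i\in\{0,1\}$ indicate that hub vertex $i$ is **inactive**. Write $\pi(x)=(y,z)$ for this affine map onto $\mathbb R^m$. The *inactive set* of a binary point is $T=\{i\in L:z_i=1\}$. Sums are abbreviated as $y(J)=\sum_{j\in J}y_j$.

The *gain* of $i\in L$ is

$$g_i=\max\{y(B): x\in P,\ z_j=0\text{ for all } j\in L\setminus\{i\}\}-t .$$

This is the quantity $k_i-k+1$ in the proofs of Hooker and Easton. Deleting $i$ from a minimal edge shows that $g_i\ge1$, so every maximizer has $T=\{i\}$.

Let $D\le m-k+1$ be an integer such that $y(B)\le t+D$ on $P$. Since $|B|=t+(m-k+1)$, the choice $D=m-k+1$ is always available. A smaller value may be used if one is known. Number the hub so that

$$1\le g_1\le\dots\le g_l\le D .$$

The numbers $m,l,k,g_1,\dots,g_l,D$ are the *data* of the hyperstar. Define the *level* of $T\subseteq L$ by $h(\emptyset)=0$, $h(\{i\})=g_i$ and $h(T)=D$ for $|T|\ge2$. The *hyperstar relaxation* is $Q=\mathrm{conv}(X)$, where

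$$X=\{(y,z)\in\{0,1\}^m: y(B)\le t+h(T)\}.$$

Clearly $\pi(P)\subseteq X$. Moreover, $X$ is closed under deactivating vertices, so its cover inequalities define a multiple knapsack problem in the variables $y$ and $1-z$. That problem has a proper hyperstar with the same data. Therefore *an inequality in $(y,z)$ is valid for every program with the given data if and only if it is valid for $Q$.*

**Example 2.1:** Let

$$P=\{x\in\{0,1\}^9: 5x_1-7x_2+2(x_3+\dots+x_9)\le7\}.$$

The hub $\{1,\bar2\}$ and the blades $\{3,\dots,9\}$ form a proper $S_{9,2,4}$, with $z_1=1-x_1$ and $z_2=x_2$. The inactive sets $\emptyset,\{1\},\{2\},\{1,2\}$ allow any $1,3,4,7$ blades, respectively. Thus $t=1$, $g=(2,3)$, $D=6$ and $\pi(P)=X$.

## 3. HYPERSTAR INEQUALITIES

A *hyperstar inequality* has the form

$$y(B)\le t+\sum_{i\in L}\alpha_iz_i. \tag{2}$$

The bound (1) belongs to the choice $\alpha_i=\max(g_i,\lceil(m-l)/2\rceil)$.

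**Lemma 3.1.** Inequality (2) is valid for $Q$ if and only if

$$\alpha_i\ge g_i\ \text{ for all } i,\qquad \alpha_i+\alpha_j\ge D\ \text{ for all } i\ne j. \tag{3}$$

**Proof.** Validity means that $\alpha(T)\ge h(T)$ for every $T$. Conditions (3) are the cases $|T|=1$ and $|T|=2$. They make $\alpha$ positive, and so they imply the remaining cases. ∎

For $\alpha$ satisfying (3), let $F_\alpha$ be the face of $P^{BIP}$ defined by (2). Form a graph $G_\alpha$ on $L$ as follows:

- There is a loop at $i$ if $\alpha_i=g_i$.
- There is an edge $\{i,j\}$ if $\alpha_i+\alpha_j=D$ and some point of $P$ has $t+D$ active blades and all of $L\setminus\{i,j\}$ active.

Let $\kappa(\alpha)$ be the number of components of $G_\alpha$ that contain neither a loop nor an odd cycle.

**Theorem 3.2.** For a proper hyperstar and any $\alpha$ satisfying (3),

$$\dim F_\alpha\ \ge\ \dim\pi(F_\alpha)=m-1-\kappa(\alpha).$$

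**Proof.** We first show that the nonempty inactive sets of tight points of $P$ are exactly the loops and edges of $G_\alpha$. By the definition of $g_i$, the set $\{i\}$ occurs if and only if $\alpha_i=g_i$. If a set with $|T|\ge2$ occurs, then $\alpha(T)=y(B)-t\le D$. By (3), $|T|=2$ and $T$ is an edge. Conversely, a point that witnesses an edge $\{i,j\}$ satisfies (2). Since $\alpha_i,\alpha_j<D$, it has $z_i=z_j=1$ and is tight.

Now let $c^\top y=\beta+\delta^\top z$ hold on $\pi(F_\alpha)$. Take a minimal edge $L\cup J$, so that $|J|=t+1$. For each $j\in J$, some point of $P$ has $L\cup(J\setminus\{j\})$ active. No other blade is active there, and the point is tight. Hence $c(J)-c_j=\beta$ for all $j\in J$, which gives $c_j=\beta/t$ on $J$. The minimal edges cover $B$, so $c_j=\beta/t$ for every blade.

After subtracting a multiple of (2), the equation has the form $\delta'^\top z=0$. Such an equation holds on $\pi(F_\alpha)$ exactly when $\delta'_i=0$ at each loop and $\delta'_i+\delta'_j=0$ on each edge. A component contributes one free parameter if it is loopless and bipartite, and none otherwise. The equations of the nonempty set $\pi(F_\alpha)$ thus form a space of dimension $1+\kappa(\alpha)$. ∎

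The next result finds the best dimension that the data alone can guarantee. Let $i^*$ be the least index such that $i^*=l$ or $g_{i^*}+g_{i^*+1}\ge D$, and put $\nu=l-i^*+1$. Because the gains are sorted, $\nu$ is the largest size of a set of hub vertices whose gains sum pairwise to at least $D$.

**Theorem 3.3.** For a proper hyperstar, the coefficients

$$\alpha_j=g_j\ \ (j\ge i^*),\qquad \alpha_j=\max(D/2,\ D-g_{i^*})\ \ (j<i^*)$$

satisfy (3) and define a face of $P^{BIP}$ of dimension at least $m-l-1+\nu$. Conversely, for any data there is a multiple knapsack problem having a proper hyperstar with those data in which $\dim F_\alpha\le m-l-1+\nu$ for every $\alpha$ satisfying (3).

**Proof.** For $j<i^*$ we have $g_j\le g_{i^*-1}<D-g_{i^*}\le\alpha_j$. Two coefficients with indices below $i^*$ are each at least $D/2$. Two with indices at least $i^*$ sum to at least $D$ by the choice of $i^*$. A mixed pair sums to at least $(D-g_{i^*})+g_{i^*}$. Thus (3) holds. There are $\nu$ loops, so $\kappa(\alpha)\le l-\nu$, and Theorem 3.2 gives the bound.

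For the converse, take $n=m$ and the binary points with $y(B)\le t+\max_{i\in T}g_i$, where an empty maximum is $0$. This set is closed under deactivating vertices, and it has a proper hyperstar with the given data. Let $\alpha$ satisfy (3). An edge $\{i,j\}$ of $G_\alpha$ would require $D\le\max(g_i,g_j)<\alpha_i+\alpha_j=D$, so $G_\alpha$ has only loops. By (3), the gains of the looped vertices sum pairwise to at least $D$. There are therefore at most $\nu$ loops, and $\kappa(\alpha)\ge l-\nu$. Since $n=m$, Theorem 3.2 completes the proof. ∎

Since $(m-l)/2>D/2$, the number $\nu$ is at least the last term of (1). If $t>(m-l)/2$, that term is always zero, whereas $\nu=l$ whenever $g_1+g_2\ge D$. Furthermore, the coefficients of Hooker and Easton give a graph with loops only. By Theorem 3.2, (1) is the exact dimension of their face in the hyperstar variables, so a different inequality is needed to improve it.

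In Example 2.1 their inequality is $4x_1-4x_2+x_3+\dots+x_9\le5$, and its face has dimension 6. The choices $\alpha=(3,3)$ and $\alpha=(2,4)$ both dominate it and have $\kappa=0$. They give the facets

$$3x_1-3x_2+x_3+\dots+x_9\le4,\qquad 2x_1-4x_2+x_3+\dots+x_9\le3 .$$

The variables outside the hyperstar can be handled with the maximality argument of Hooker and Easton. Call the hyperstar *blade-maximal* if no vertex of an outside variable can be added to $B$ to give a larger hyperstar in $H_k$.

**Theorem 3.4.** Let the hyperstar be proper and blade-maximal, and let $\alpha$ satisfy (3). Suppose that each column of $A$ belonging to an outside variable is either nonnegative or nonpositive. Then $\dim F_\alpha=n-1-\kappa(\alpha)$. In particular, if $P^{BIP}$ is full-dimensional, then (2) defines a facet if and only if every component of $G_\alpha$ contains a loop or an odd cycle.

**Proof.** Let $x_j$ be an outside variable. After complementing it if necessary, its column is nonnegative. Vertex $j$ cannot be added as a blade, so some point of $P$ has $j$, all of $L$ and $t$ blades active. This point is tight, and it remains feasible and tight when $x_j$ is lowered to 0. Thus all $n-m$ outside coordinate directions are parallel to $F_\alpha$, and $\dim F_\alpha=\dim\pi(F_\alpha)+n-m$. ∎

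Without some condition on the outside columns, edges of bounded size cannot decide the facet question. To see this, suppose that $\alpha=g$ satisfies (3), and let $q\ge m$. Compare $X\times\{0,1\}^{2q}$ with the set obtained from it by deleting the tight points whose last $2q$ coordinates do not sum to $q$. Both sets are full-dimensional, and they have the same $H_r$ for every $r\le q$. Inequality (2) defines a facet of the first hull. Its face in the second hull lies in an additional hyperplane.

## 4. FACETS OF THE HYPERSTAR RELAXATION

This section removes the restriction to inequalities of the form (2). Assume $l\ge2$. The polytope $Q$ contains the origin and the unit vectors, so it is full-dimensional. Call the variable bounds and $y(B)\le t+D$ the *trivial* inequalities.

A set $J\subseteq B$ is *admissible* if $J=B$ or $t<|J|<t+D$. For such a set, put $s(J)=\min(|J|-t,D)$.

A *triple* $(i,u,v)$ consists of a hub vertex $i$ and real numbers with $g_i\le u\le v\le D$ and $v\ge g_2$. Given a triple, set $\gamma_i=u$ and $\gamma_j=\max(g_j,v)$ for $j\ne i$. For an admissible $J$ with $s=s(J)$, define

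$$f_J=y(J)-t-\sum_{j\in L}\min(\gamma_j,s)\,z_j,$$

$$e_J=\min(u,s)+\min(v,s)-s=\min(s,\,u,\,u+v-s).$$

Observe that $e_J$ has the same sign as $u+v-s(J)$.

**Lemma 4.1.** For every triple and every admissible $J$, each point of $X$ satisfies

$$f_J+e_J\max(z(L)-1,\,0)\le0. \tag{4}$$

**Proof.** A point with inactive set $T$ has $y(J)-t\le\min(s,h(T))$.

*Case 1.* Let $|T|\le1$. Then $f_J\le0$, because $\gamma_j\ge g_j$ for all $j$.

*Case 2.* Let $|T|\ge2$. Any two of the numbers $\min(\gamma_j,s)$ sum to at least $s+e_J$, and each is at least $\min(u,s)\ge e_J$. Hence $f_J\le s-(s+e_J)-(|T|-2)e_J=-(|T|-1)e_J$. ∎

The triples that produce facets are singled out by three conditions:

- (A1) $u=g_i$.
- (A2) $v=g_j$ for some $j\ne i$.
- (A3) $l\ge3$ and $u=v\ge g_3$.

A triple is *anchored* if at least one condition holds, and *doubly anchored* if at least two hold. In a doubly anchored triple, both $u$ and $v$ are gains.

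The classification rests on a facet test for inequalities of the form

$$\sum_{q=1}^p\lambda_q\,(y(J_q)-t)\le\alpha_0+\sum_{j\in L}\alpha_jz_j, \tag{5}$$

where $p\ge1$, each $\lambda_q>0$, and $J_1\subsetneq\dots\subsetneq J_p$ are admissible. Put $J_0=\emptyset$, $s_q=s(J_q)$ and

$$\psi(r)=\sum_{q=1}^p\lambda_q\min(r,s_q).$$

The function $\psi$ is continuous, strictly increasing on $[0,s_p]$, and constant from $s_p$ on. Because the sets $J_q$ are nested, the maximum of the left side of (5) over the points of $X$ with inactive set $T$ is $\psi(h(T))$. It is attained exactly when

$$y(J_q)=\min(|J_q|,\ t+h(T))\quad\text{for all } q. \tag{6}$$

For a valid inequality (5), call $T$ a *tight set* if $\alpha_0+\alpha(T)=\psi(h(T))$. In that case call $h(T)$ a *tight level*. A level $r$ *cuts* the block $J_q\setminus J_{q-1}$ if $|J_{q-1}|<t+r<|J_q|$.

**Lemma 4.2.** Every nontrivial facet of $Q$ is defined by an inequality (5) in which all $\alpha_j\ge0$, $0\le\alpha_0<\psi(D)$, and every hub vertex belongs to a tight set. A valid inequality (5) defines a facet if and only if the following both hold.

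(a) The solutions $(\lambda',\alpha'_0,\alpha')$ of the system

$$\alpha'_0+\alpha'(T)=\sum_{q=1}^p\lambda'_q\min(h(T),s_q)\quad\text{for all tight sets } T \tag{7}$$

form a space of dimension one.

(b) Every block with at least two elements is cut by a tight level, and if $J_p\ne B$, then some tight level $r$ has $t+r>|J_p|$.

**Proof.** Let $c^\top y\le\beta+\alpha^\top z$ define a nontrivial facet. Each variable takes both values at tight points of $X$, since otherwise the facet would be a variable bound. In particular, each hub vertex is inactive at some tight point. Lowering a $y_j$ or raising a $z_j$ preserves membership in $X$, so $c\ge0$ and $\alpha\ge0$. If $c=0$, the inequality would follow from $z\ge0$.

Hence $c$ is a positive combination of the incidence vectors of a chain of nonempty sets $J_1\subsetneq\dots\subsetneq J_p$. A tight point maximizes $c^\top y$ for its inactive set, so it satisfies (6). If $|J_1|\le t$, all tight points have $y=1$ on $J_1$. If $J_q\ne B$ and $|J_q|\ge t+D$, all tight points have $y=0$ outside $J_q$. Both are impossible, so the sets are admissible and the inequality has the form (5).

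Validity at $T=\emptyset$ gives $\alpha_0\ge0$. The trivial inequalities imply $y(J_q)-t\le s_q$, so they would imply (5) if $\alpha_0\ge\psi(D)$. This proves the first statement.

For the second statement, (5) defines a facet exactly when every equation holding at all its tight points is a multiple of (5). By (6), each solution of (7) gives such an equation, namely

$$\sum_q\lambda'_q(y(J_q)-t)=\alpha'_0+\alpha'^\top z .$$

Different solutions give different equations, so (a) is necessary. If a block is cut by no tight level, then (6) makes its variables equal at every tight point. If no tight level has $t+r>|J_p|$, then all tight points have $y=0$ outside $J_p$. Thus a failure of (b) gives an equation $y_j=y_{j'}$ or $y_j=0$ that is not a multiple of (5).

Conversely, assume (a) and (b), and let $c'^\top y=\beta'+\alpha'^\top z$ hold at all tight points. If a tight level $r$ cuts the $q$th block, then activating $J_{q-1}$ and any $t+r-|J_{q-1}|$ blades of that block gives a tight point. Exchanging two blades shows that $c'$ is constant on the block. At a tight level with $t+r>|J_p|$, both $J_p$ and $J_p\cup\{j\}$ give tight points, so $c'_j=0$ for $j\notin J_p$. Hence $c'$ is a linear combination of the incidence vectors of the $J_q$. The equation therefore comes from a solution of (7), and by (a) it is a multiple of (5). ∎

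The complete description can now be given. In it, $J$ and $J'$ range over admissible sets.

**Theorem 4.3.** For the data of any proper hyperstar with $l\ge2$, the nontrivial facets of $Q$ are exactly those defined by the following inequalities.

**(I)** For $s(J)<g_1+g_2$, provided that $J=B$ or $s(J)<g_l$:

$$y(J)\le t+\sum_{j\in L}\min(g_j,s(J))\,z_j .$$

**(II)** For an anchored triple and $s(J)=u+v$:

$$f_J\le0 .$$

**(III)** For a doubly anchored triple and $u<s(J)<u+v$:

$$f_J+e_J\,(z(L)-1)\le0 .$$

**(IV)** For a doubly anchored triple and $J\subset J'$ with $s(J)<u+v<s(J')$, provided that some $r\in\{g_1,\dots,g_l,D\}$ has $r\ge v$ and $|J|<t+r<|J'|$:

$$|e_{J'}|\,f_J+e_J\,f_{J'}\le0 .$$

Together with the trivial inequalities, these inequalities describe $Q$.

**Proof.** Validity follows from Lemma 4.1. Inequality (I) is $f_J\le0$ for the triple $(1,g_1,g_2)$, and it has $e_J>0$. In (II) $e_J=0$, and in (III) $e_J>0$. Inequality (IV) is the positive combination of (4) for $J$ and for $J'$ in which the nonlinear terms cancel. Each listed inequality has the form (5).

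Consider now a nontrivial facet, written as in Lemma 4.2. In each of two cases we derive its form, and then determine exactly which inequalities of that form define facets.

*Case 1. No tight set has more than one element.* Every singleton is then tight. System (7) has at most $l+1$ equations in $p+l+1$ unknowns, so (a) forces $p=1$ and makes $\emptyset$ tight. After scaling, the inequality is the one displayed in (I).

An inequality of this form is valid and has no larger tight set exactly when $\min(g_1,s)+\min(g_2,s)>s$, where $s=s(J)$. This is equivalent to $s<g_1+g_2$. Condition (a) then holds, and the tight levels are $0,g_1,\dots,g_l$. Level 0 cuts the only block, so (b) reduces to $J=B$ or $s<g_l$. This gives precisely family (I).

*Case 2. Some tight set has at least two elements.*

*Step 1: a normal form.* Put $w_j=\alpha_0+\alpha_j$, so that $w_j\ge\psi(g_j)$ by validity. Let $i$ minimize $w_j$ over $L$, and let $i'$ minimize it over $L\setminus\{i\}$. Since $\alpha\ge0$, the pair $\{i,i'\}$ is tight. Therefore

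$$w_i+w_{i'}=\psi(D)+\alpha_0<2\psi(D).$$

It follows that $w_i<\psi(D)$ and $w_{i'}=\psi(D)-\alpha_i\le\psi(D)$.

Let $u$ and $v$ be the largest numbers in $[0,D]$ with $\psi(u)=w_i$ and $\psi(v)=w_{i'}$. Then $g_i\le u\le v$ and $g_{i'}\le v$, so $(i,u,v)$ is a triple. Also $u<s_p$.

A vertex $j$ with $w_j>w_{i'}$ lies in no tight set of size two or more. Its singleton must be tight, so $w_j=\psi(g_j)$. Thus $w_j=\max(\psi(g_j),\psi(v))$ for every $j\ne i$, and

$$u<s_p,\qquad \alpha_0+\alpha_j=\psi(\gamma_j)\ \ (j\in L),\qquad \alpha_0=\psi(u)+\psi(v)-\psi(D)=\sum_q\lambda_qe_{J_q}\ge0. \tag{8}$$

In other words, the inequality is $\sum_q\lambda_q[f_{J_q}+e_{J_q}(z(L)-1)]\le0$.

Suppose that $\psi(g_j)=\psi(v)$ for some $j\ne i$. Then $g_j\ge u\ge g_i$, so $(i,u,g_j)$ is also a triple, and it gives the same inequality. We may therefore assume that

$$\text{(A2) holds whenever }\psi(g_j)=\psi(v)\text{ for some } j\ne i. \tag{9}$$

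Every inequality in (II)–(IV) satisfies (8). It also satisfies (9), because it has either $v<s_p$ or (A2). It remains to decide when a valid inequality satisfying (8) and (9) defines a facet.

*Step 2: the tight sets.* By (8), $\alpha_i=\psi(D)-\psi(v)\ge0$, and $\alpha_j\ge\psi(D)-\psi(u)>0$ for $j\ne i$. Hence the inequality is nontrivial. No set with three or more elements is tight, since deleting one of its elements $j\ne i$ would contradict validity. Let

$$C=\{i\}\cup\{j\ne i:\psi(g_j)\le\psi(v)\}.$$

This set has at least two elements, because $v\ge g_2$.

A pair $\{j,j'\}$ is tight exactly when $\psi(\gamma_j)+\psi(\gamma_{j'})=\psi(u)+\psi(v)$. If $u<v$, the tight pairs form a star on $C$ with center $i$. If $u=v$, they form the complete graph on $C=\{j:g_j\le u\}$. So the pairs $\{i,j\}$ with $j\in C\setminus\{i\}$ are always tight, and there are other tight pairs exactly when (A3) holds.

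Every singleton outside $C$ is tight. The singleton $\{i\}$ is tight exactly when (A1) holds. A singleton $\{j\}\subseteq C\setminus\{i\}$ is tight exactly when $\psi(g_j)=\psi(v)$, that is, when $\min(g_j,s_q)=\min(v,s_q)$ for all $q$. By (9), such a $j$ exists exactly when (A2) holds. Finally, $\emptyset$ is tight exactly when $\alpha_0=0$.

*Step 3: condition (a).* In system (7), write $\psi'(r)=\sum_q\lambda'_q\min(r,s_q)$ and $w'_j=\alpha'_0+\alpha'_j$. For $j\notin C$, the unknown $\alpha'_j$ appears in just one equation, which determines it. The equations of the pairs $\{i,j\}$ say that $w'_j$ has a common value $w'$ on $C\setminus\{i\}$, and that $w'_i+w'=\psi'(D)+\alpha'_0$.

Put $\xi=w'_i-\psi'(u)$ and $\eta=w'-\psi'(v)$. By Step 2, system (7) reduces to

$$\xi+\eta=\alpha'_0-\sum_q\lambda'_qe_{J_q},$$

together with $\xi=0$ if (A1) holds, $\eta=0$ if (A2) holds, $\xi=\eta$ if (A3) holds, and $\alpha'_0=0$ if $\alpha_0=0$.

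If the triple is not anchored, then $\lambda'=0$, $\alpha'_0=0$, $\xi=-\eta=1$ is a second independent solution, and (a) fails.

If the triple is anchored, then $\xi$ and $\eta$ are determined by the $p+1$ unknowns $(\lambda',\alpha'_0)$. The only equations left on these unknowns are

$$\alpha'_0=0\ \ \text{if }\alpha_0=0,\qquad\quad \alpha'_0=\sum_q\lambda'_qe_{J_q}\ \ \text{if the triple is doubly anchored.}$$

Condition (a) holds exactly when these equations have rank $p$. This happens in three situations.

- $p=1$ and $\alpha_0=0$. Then $e_{J_1}=0$, so the two equations coincide if both are present. Here $s_1=u+v$, which gives (II).
- $p=1$, $\alpha_0>0$, and the triple is doubly anchored. Then $u<s_1<u+v$, which gives (III).
- $p=2$, $\alpha_0=0$, and the triple is doubly anchored. Since $s_1<s_2$, the relation $\lambda_1e_{J_1}+\lambda_2e_{J_2}=0$ forces $s_1<u+v<s_2$. The two equations are then independent, and $(\lambda_1,\lambda_2)$ is proportional to $(|e_{J_2}|,e_{J_1})$. This gives the inequality displayed in (IV).

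*Step 4: condition (b).* Level $D$ is tight, and $t+D>|J_p|$ whenever $J_p\ne B$. The first block is cut by level 0 in (II) and (IV). In (III) it is cut by level $u$. This level is tight because either (A1) holds, or (A2) holds and $u=v$.

Only the second block in (IV) remains. It has at least two elements, since the integer $u+v$ lies strictly between $s_1$ and $s_2$. By Step 2, the tight levels are $0$, $u$, $D$, and the gains that are at least $v$. Level 0 does not cut this block. If $u$ cuts it, then so does the gain $v$, because $u\le v<s_2$. Thus (b) is equivalent to the proviso in (IV). ∎

Every facet of $Q$ therefore has at most two different positive blade coefficients, however many different gains there are. In Example 2.1 the triple $(1,2,3)$ is doubly anchored. Family (III) with $J=\{3,\dots,7\}$ gives the facet

$$x_1-2x_2+x_3+\dots+x_7\le3,$$

which is never tight when the whole hub is active. Family (IV) with $J=\{3,4\}$ and $J'=B$ gives the facet

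$$3x_1-4x_2+2x_3+2x_4+x_5+\dots+x_9\le5 .$$

All four families are valid for $P^{BIP}$. The following condition ensures that they also define large faces of it.

**Corollary 4.4.** Let $l\ge2$, and suppose that $\pi(P)$ contains every point of $X$ with $z(L)\le2$. Then every inequality in (I)–(IV) defines a facet of $\mathrm{conv}(\pi(P))$, and a face of $P^{BIP}$ of dimension at least $m-1$.

**Proof.** The preceding proof shows that no tight set of these inequalities has more than two elements. All their tight points in $X$ therefore lie in $\pi(P)$. The set $\pi(P)$ also contains the origin and the unit vectors, so its hull is full-dimensional. ∎

## 5. SEPARATION

Theorem 4.3 can involve exponentially many inequalities, but they need not be enumerated.

**Theorem 5.1.** Given the data of a proper hyperstar with $l\ge2$ and a rational point $(y^*,z^*)$, one can either confirm that the point lies in $Q$ or find a valid inequality for $Q$ that it violates, using $O(m\log m+l^2D)$ arithmetic operations. This is $O(m^3)$.

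**Proof.** Check the trivial inequalities, sort $y^*$, and compute its prefix sums. For each $s\in\{1,\dots,D\}$, it suffices to consider the admissible set with $s(J)=s$ that consists of the largest entries of $y^*$. These sets are nested.

In $O(lD)$ operations, tabulate $R(r)=\sum_j\max(g_j-r,0)z^*_j$ at all multiples $r$ of $1/2$ in $[0,D]$. The hub sum in (I) is $R(0)-R(s)$. For a triple, put $u_s=\min(u,s)$ and $v_s=\min(v,s)$. Then

$$\sum_j\min(\gamma_j,s)z^*_j=v_s\,z^*(L)+R(v_s)-R(s)-(v_s-u_s)z^*_i .$$

In (II)–(IV), both $u$ and $v$ are multiples of $1/2$, so each $f_J$ can be evaluated in constant time.

For each $s$ there are $O(l^2)$ anchored triples with $u+v=s$, and there are $O(l^2)$ doubly anchored triples in all. Families (I)–(III) are therefore checked in $O(l^2D)$ operations.

For (IV), fix a doubly anchored triple with $u+v<D$. Maximize $f_J/e_J$ over $s(J)<u+v$, and separately maximize $f_{J'}/|e_{J'}|$ over $s(J')>u+v$. If the two maxima have a positive sum, they give a violated inequality. It is valid by Lemma 4.1, whether or not the proviso in (IV) holds. Otherwise all inequalities (IV) for this triple are satisfied. This takes $O(D)$ operations per triple.

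If no violation is found, the point lies in $Q$ by Theorem 4.3. ∎

The theorem takes the hyperstar and its gains as given. Computing a gain is an integer program in general, although sorting suffices for a single constraint. The cuts remain valid if the gains are replaced by integer upper bounds that do not exceed $D$, since this only enlarges $X$. Choosing the hyperstar is a separate problem, and separation is already NP-complete for $(1,k)$-configurations (Del Pia et al. (2021)).

## 6. CONCLUSION AND FUTURE RESEARCH

For proper hyperstars, the dimension bound of Hooker and Easton has been replaced by an exact formula in the hyperstar variables, and by the best guarantee that hub coefficients based on the same data can give. For hubs with at least two vertices, four explicit families and the trivial inequalities imply every inequality in those variables that follows from the data.

Two questions remain. The first is to describe the relaxation when each pair of inactive hub vertices has its own bound on the blades. The second is practical. No computational experiments are reported here, and it would be useful to measure the effect of families (III) and (IV) in branch-and-cut, for instance on the project allocation problem.

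## REFERENCES

1. Balas, E. (1998). Disjunctive programming: Properties of the convex hull of feasible points. *Discrete Applied Mathematics*, 89: 3-44.
2. Balas, E., Bockmayr, A., Pisaruk, N., and Wolsey, L. (2004). On unions and dominants of polytopes. *Mathematical Programming*, 99: 223-239.
3. Bhowmik, S. and Jayaswal, S. (2025). Weight reduction inequalities revisited. Preprint, Optimization Online.
4. Chen, R., Dash, S., and Günlük, O. (2021). Multilinear sets with two monomials and cardinality constraints. arXiv:2105.10771.
5. Del Pia, A., Linderoth, J., and Zhu, H. (2021). On the complexity of separating cutting planes for the knapsack polytope. arXiv:2111.06556.
6. Easton, T., Hooker, K., and Lee, E. (2003). Facets of the independent set polytope. *Mathematical Programming*, 98: 177-199.
7. Hooker, K. and Easton, T. (2007). Using hyperstars to create facial-defining inequalities of general binary integer programs. *International Journal of Operations Research*, 4(3): 138-145.
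8. Kis, T. and Horváth, M. (2022). Ideal, non-extended formulations for disjunctive constraints admitting a network representation. *Mathematical Programming*, 194: 831-869.
9. Köppe, M., Louveaux, Q., and Weismantel, R. (2006). Intermediate integer programming representations using value disjunctions. arXiv:math/0603311.
10. Nemhauser, G. and Wolsey, L. (1988). *Integer and Combinatorial Optimization*, John Wiley and Sons, New York.
11. Padberg, M. (1980). (1, *k*)-configurations and facets for packing problems. *Mathematical Programming*, 18: 94-99.
12. Prasad, S., Vitercik, E., Balcan, M.-F., and Sandholm, T. (2024). New sequence-independent lifting techniques for cutting planes and when they induce facets. arXiv:2401.13773.
13. Weismantel, R. (1997). On the 0/1 knapsack polytope. *Mathematical Programming*, 77: 49-68.
14. Wolsey, L. (1976). Facets and strong valid inequalities for integer programs. *Operations Research*, 24: 367-372.
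15. Yan, H. and Hooker, J.N. (1999). Tight representation of logical constraints as cardinality rules. *Mathematical Programming*, 85: 363-377.
16. Zemel, E. (1978). Lifting the facets of zero-one polytopes. *Mathematical Programming*, 15: 268-277.
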